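# Optimal Asynchronous Nonconvex Optimization with Sample Replay under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous methods with a delay threshold discard gradients that arrive too late. We ask whether the sample behind such a gradient is worth keeping. Suppose that samples may be evaluated again, and that the noise of each sample has an unknown bound with a finite $p$th moment, $p\in(1,2)$. We determine the optimal time for finding a stationary point, for all worker speeds and all randomized algorithms, up to constants depending on $p$. It can be polynomially smaller than the optimal time without replay, because slow workers can locate outliers for fast workers to evaluate. No smoothness of individual samples is assumed. The gain disappears if the workers are identical or if $p=2$.

## 1 Introduction

We consider minimizing an $L$-smooth nonconvex function $f:\mathbb R^d\to\mathbb R$ with one server and $n$ workers. Worker $i$ needs time $\tau_i$ to evaluate an unbiased gradient estimate $g(x;\xi)$, such as the gradient of a sample loss. The time needed for $b>0$ evaluations is
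$$t(b):=\min\Big\{t\ge0:\ \sum_{i=1}^n\lfloor t/\tau_i\rfloor\ge b\Big\}.$$
For sorted $\tau_i$, this is within a factor two of $\min_m(m+b)/\sum_{i\le m}\tau_i^{-1}$. Given the initial gap $\Delta$, the noise level $\sigma$ and the accuracy $\epsilon$, we write
$$\kappa=\frac{L\Delta}{\epsilon^2},\qquad s=\max\Big\{1,\frac\sigma\epsilon\Big\},\qquad p'=\frac p{p-1}.$$

Under bounded variance, the optimal time is $\Theta(\kappa\,t(s^2))$ [2, 3]. Wu and Luo [1] showed that it becomes $\Theta(\kappa\,t(s^{p'}))$ when the noise has only a $p$th moment. Later work treats local updates [4], other geometries [5], and methods that discard nothing [6], without improving these Euclidean rates. Workers slower than $t(s^{p'})$ contribute nothing to the bound of [1], however many there are. Variance reduction gives better rates [7, 8, 9], but it needs a smoothness condition on the samples.

Under heavy tails, most of a batch is spent searching for a few outliers. A stale gradient has an outdated direction, but its size may still identify its sample as an outlier. This suggests a question: *how much time can be saved by keeping the samples whose gradients arrive too late?*

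Using stale norms as sampling priorities is a known heuristic, due to Alain et al. [10] and used in distributed experience replay [11]. The theory of importance sampling covers known bounds on the samples [12] and weights learned on a finite data set [13]. We are not aware of a wall-clock analysis in which such a scheme beats the bound of [1]. Our contributions are as follows.

- We give an algorithm that finds an $\epsilon$-stationary point in expected time $O(\mathcal T)$, where
$$\boxed{\ \mathcal T:=\kappa\,t(s^2)+\max_{P\in\mathbb N,\ 1\le P\le\kappa}P\cdot t\big(\kappa\,(s/P)^{p'}\big).\ }\tag{1}$$
The first term is the optimal time for bounded variance.
- We prove that every randomized algorithm with replay needs time $\Omega(\mathcal T)$.
- We show that the gain can be polynomial. With $p=4/3$ and sufficiently many workers with $\tau_i=\sqrt i$, the optimal time falls from $\epsilon^{-4}$ to $\epsilon^{-3}$.

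## 2 Preliminaries

**Assumption 1.** The function $f$ has an $L$-Lipschitz gradient, and $f(x_0)-\inf f\le\Delta$.

**Assumption 2.** The oracle $g$ is measurable. There is a function $G$ with $\mathbb E\,G(\xi)^p\le\sigma^p$ such that, for all $x$,
$$\mathbb E\,g(x;\xi)=\nabla f(x),\qquad \|g(x;\xi)-\nabla f(x)\|\le G(\xi).$$

**Assumption 3.** A job consists of a point $x$ and a sample $\xi$. The sample is either a fresh independent draw or one drawn earlier. Worker $i$ runs one job at a time and returns $g(x;\xi)$ within time $\tau_i$.

The algorithm refers to samples by their serial numbers. It observes neither $\xi$ nor $G(\xi)$.

**Remark 1.** Assumption 2 strengthens the moment condition of [1] by moving the supremum over $x$ inside the expectation. Conditions of this kind are used in private optimization [14]. It covers Lipschitz losses with heavy-tailed Lipschitz constants. It also covers the synthetic experiment and the hard instance of [1], so the lower bound of [1] still holds under it when replay is forbidden. Conversely, replay is useless under the pointwise moment condition alone (Remark 3).

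We assume $\kappa\ge1$ and $\sigma>0$. The constants $C_p,c_p$, and those hidden in $O,\Omega,\asymp$, depend only on $p$. The function $t$ is nondecreasing and satisfies
$$t(cb)\le\lceil c\rceil\,t(b).\tag{2}$$
Hence changing $\kappa$, $s$ or $P$ by a constant factor changes (1) by at most a constant factor.

## 3 The Algorithm and Main Results

The algorithm has a stepsize $\eta$, a parameter $S\ge1$, and a number of steps $K$ that is a power of two. Put $\lambda=3\sigma/S$.

**Triples.** Samples are grouped into independent triples $\omega=(\xi^1,\xi^2,\xi^3)$. Let $c(x,\omega)$ be the first member of the closest pair among the three vectors $g(x;\xi^i)$, with ties broken by index. This is a small case of robust selection by distances [17]. Set
$$Y(x,\omega)=g(x;\xi^1)-c(x,\omega).$$
The part $c$ has finite variance, and $Y$ carries the heavy tail.

**Probes.** Let $\theta$ range over $\{1,2,4,\dots\}$ and $D$ over $\{1,2,4,\dots,K\}$. Define
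$$b_D=(S^pD/K)^{1/(p-1)},\qquad r_{\theta,D}=\min\{S\theta,\ \theta^{1-p/2}b_D^{p/2}\}.$$
A *$D$-block* is a set of steps $\{jD,\dots,(j+1)D-1\}$. A *probe* of class $(\theta,D)$ consists of a triple $\omega$ and an independent random calendar, drawn as follows.

- If $D\ge2$, one uniformly random step of each $(D/2)$-block is an *appointment*. In each $D$-block, a fair coin makes one of the two appointments the *main* one.
- If $D=1$, every step is a main appointment.
- In both cases, the calendar also contains a fair bit $\pi$.

The probe is *active* at step $k$ if $\theta\lambda<\|Y(x_k,\omega)\|\le2\theta\lambda$. Write $k_D=D(\lfloor k/D\rfloor-1)$. The probe is *called* at step $k$ if all of the following hold:

1. Step $k$ is a main appointment, and $\lfloor k/D\rfloor\equiv\pi\pmod 2$.
2. The probe was inactive at every main appointment $j<k_D$.
3. If $D\ge2$, the probe was active at some appointment $j<k_{D/2}$.

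It is *used* at step $k$ if it is both called and active at step $k$.

> **Algorithm 1 (Scouted Normalized SGD)**
>
> For each class with $\theta\le b_D$, independently create a Poisson number of independent probes, with mean $2Dr_{\theta,D}$.
>
> **Foreground.** For $k=0,\dots,K-1$, evaluate at $x_k$ all called probes and $\lceil S^2\rceil$ fresh triples $\omega_{k,i}$. With the convention $0/0=0$, set
> $$v_k=\frac1{\lceil S^2\rceil}\sum_i c(x_k,\omega_{k,i})+\sum_{\text{probes used at }k}\frac{Y(x_k,\omega)}{r_{\theta,D}},\qquad x_{k+1}=x_k-\eta\frac{v_k}{\|v_k\|}.$$
>
> **Background.** For each appointment $j$ of each probe, evaluate its triple at $x_j$. Do this during the $\max\{1,D/2\}$-block following the one that contains $j$, if there is such a block. Keep only whether the probe was active.
>
> **Output** a uniformly random $\hat x\in\{x_0,\dots,x_{K-1}\}$.

The background deadlines ensure that conditions 2 and 3 can be checked when step $k$ begins.

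**Theorem 1.** *Let $p\in(1,2)$ and let Assumptions 1 and 2 hold. Take $\eta=\epsilon/(2L)$, let $K$ be the least power of two with $K\ge8\kappa$, and take $S=C_ps$ with $C_p$ large enough. Then $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$.*

**Corollary 1.** *If Assumption 3 also holds and the $\tau_i$ are known, this run can be scheduled in expected time $O(\mathcal T)$ without interrupting any job.*

**Remark 2.** By (2), every term of the maximum in (1) is at most $2\kappa\,t(s^{p'})$. Thus $\mathcal T$ is never of larger order than the bound of [1]. For $p=2$ we get $\mathcal T\asymp\kappa\,t(s^2)$, which is attained in [2].

## 4 The Complexity Analysis

This section outlines the argument, and Appendix A contains the proofs. The first lemma removes the need to center the noise.

**Lemma 1.** *For all $x$, we have $\mathbb E[c+Y]=\nabla f(x)$ and $\mathbb E\|c-\nabla f(x)\|^2\le27\sigma^2$. Moreover, $\|Y(x,\omega)\|\le\lambda a(\omega)$ for a function $a$ with $\mathbb E\,a^p\le S^p$.*

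Next, fix a path $x_0,\dots,x_{K-1}$ and a triple $\omega$, so that only the calendar is random. Let $I_\theta(k,\omega)$ indicate activity at step $k$. For every class, including those with $\theta>b_D$, write the probability of being called at step $k$ as $\chi_{\theta,D}(k,\omega)/(2D)$.

**Lemma 2.** *A probe that has been used is never called again. Furthermore,*

- (a) $\sum_D\chi_{\theta,D}(k,\omega)=1$;
- (b) $\sum_kI_\theta(k,\omega)\chi_{\theta,D}(k,\omega)\le2D\cdot\mathbf 1[a(\omega)>\theta]$;
- (c) $\chi_{\theta,D}(k,\omega)=0$ *if $D\ge2$ and $a(\omega)\le\theta$.*

Part (a) divides each outlier among the time scales. Part (b) says that short time scales, which have few probes, are responsible for it only briefly. Together they control both the error and the foreground work.

**Lemma 3.** *We have $\frac1K\sum_k\mathbb E\|v_k-\nabla f(x_k)\|\le C_p\sigma/S$. The expected number of probes called at any step is at most $2S^2+C_pb_1$.*

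Theorem 1 then follows from the usual descent inequality. For Corollary 1, scale $D$ needs about $Db_D$ evaluations every $D$ steps. With $P=K/D$, this number equals $K(S/P)^{p'}$, which explains (1).

**Discussion.** Replay creates a difficulty that is absent from [1]. Once a sample has influenced the iterate, its later gradients can be biased, and we have no regularity in $x$ with which to bound this bias. In Algorithm 1, a probe may be evaluated many times, but it influences the iterates at most once. The unused probes therefore remain a Poisson process given the past. Retiring data after they contribute has an analogue in the sparse vector technique of [18]. The telescoping behind Lemma 2(a) is in the spirit of multilevel Monte Carlo [19].

## 5 The Lower Complexity Bounds

**Definition 1.** An *algorithm with replay* assigns jobs to idle workers as in Assumption 3 and eventually outputs a point. Its decisions are arbitrary measurable functions of a random seed and the replies received so far.

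Unlike [1], we place no restriction on the supports of the queries.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $p\in(1,2]$, let $L,\Delta,\sigma>0$ and $0<\epsilon\le c\sqrt{L\Delta}$, and let worker $i$ take time exactly $\tau_i>0$. In a sufficiently large dimension, every algorithm with replay has an instance satisfying Assumptions 1 and 2 on which*
$$\mathbb E\|\nabla f(\hat x)\|\le\epsilon\quad\Longrightarrow\quad\Pr(\text{running time}\ge c_p\mathcal T)\ge\tfrac12 .$$

For the second term of (1), we split a zero-chain into $P$ phases, each with its own set of outliers. The usual random gate is not enough, since one outlier could be replayed through a whole phase. We therefore attach a small watermark to each reply. Any query that makes progress then reveals which outliers it was built from, and the oracle silences them at that point. The oracle is still a fixed function of $(x,\xi)$. Encoding samples in the iterate has earlier been used to prove generalization lower bounds for gradient descent [20].

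| Noise condition | Replay | Optimal time | Reference |
|---|---|---|---|
| Bounded variance | no | $\kappa\,t(s^2)$ | [2, 3] |
| Pointwise $p$th moment, or Assumption 2 | no | $\kappa\,t(s^{p'})$ | [1] |
| Pointwise $p$th moment | yes | $\kappa\,t(s^{p'})$ | [1], Remark 3 |
| Assumption 2 | yes | $\mathcal T$ | Corollary 1, Theorem 2 |

## 6 Examples

Powers of $\epsilon$ below refer to fixed $L,\Delta,\sigma$. In the last two examples, $n>\kappa s^{p'}+1$.

**Identical workers.** Here $t(b)=\tau\lceil b/n\rceil$, and taking $P=1$ shows that $\mathcal T\asymp\kappa\,t(s^{p'})$. In particular, replay does not reduce the worst-case number of evaluations. It only allows slower workers to perform them.

**Square-root speeds.** If $\tau_i=\sqrt i$, then $t(b)\asymp\sqrt b$ for $1\le b\le n$. The bound of [1] is $\epsilon^{-2-p'/2}$, whereas
$$\mathcal T\asymp\epsilon^{-3}+\epsilon^{-1-p'/2}.$$
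For $p\ge4/3$, heavy tails cost only a constant factor in time.

**One fast worker.** Let $\tau_1=1$, and let all other workers take time $\tau\in[s^{p'},\kappa s^{p'}]$. Without replay, the optimal time is of order $\kappa s^{p'}$, as if the slow workers were absent. With replay, the maximum in (1) is attained at $P\asymp(\kappa s^{p'}/\tau)^{1/p'}$, and
$$\mathcal T\asymp\kappa s^2+s\,\kappa^{1/p'}\tau^{1/p}.$$
For $p=3/2$ and $\tau=\epsilon^{-7/2}$, the time falls from $\epsilon^{-5}$ to $\epsilon^{-4}$.

## 7 Conclusion

Under Assumption 2, the optimal time with replay is given by (1), and attaining it requires only one bit from each stale evaluation of a triple. Our schedule uses the bounds $\tau_i$, and we have not treated time-varying speeds. As in [1], the hard oracles are unbiased vector fields that need not be gradients of sample losses. Whether that additional structure permits a faster method remains open.

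## A The Proofs for Results in Sections 3 and 4

### A.1 The Proof of Lemma 1

The identity for the mean is immediate. Let $\zeta_i=g(x;\xi^i)-\nabla f(x)$, and let $n_1\le n_2\le n_3$ be the sorted norms of these vectors. The closest pair is at distance at most $2n_2$ and contains a $\zeta_i$ of norm at most $n_2$. Hence $\|c-\nabla f(x)\|\le3n_2$. By independence,
$$\mathbb E\,n_2^2\le\sum_{i<j}\mathbb E\|\zeta_i\|\,\mathbb E\|\zeta_j\|\le3\sigma^2.$$
Finally, $Y=\zeta_1-\zeta_j$ for some $j$, so we may take $a=\lambda^{-1}\sum_iG(\xi^i)$. ∎

### A.2 The Proof of Lemma 2

Suppose that the probe is used at $k$ and that $k'>k$ satisfies condition 1. Then $\lfloor k'/D\rfloor\ge\lfloor k/D\rfloor+2$. So $k<k'_D$, and condition 2 fails at $k'$. In particular, the probabilities of use sum to at most one. A probe with $a(\omega)\le\theta$ is never active. These facts give (b) and (c).

For (a), choose one uniform step independently in each $D$-block. Let $q_D$ be the probability that no chosen step $j<k_D$ is active, and put $q_{1/2}=0$. Since $k_K<0$, we have $q_K=1$.

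Condition 2 has probability $q_D$. For $D\ge2$, condition 3 fails with probability $q_{D/2}$, and its failure implies condition 2 because $k_D\le k_{D/2}$. Thus conditions 2 and 3 hold together with probability $q_D-q_{D/2}$. This is also true for $D=1$.

Condition 1 has probability $1/(2D)$. It depends only on $\pi$, the coin of the $D$-block containing $k$, and the appointment in the $(D/2)$-block containing $k$. Conditions 2 and 3 involve none of these. Hence $\chi_{\theta,D}=q_D-q_{D/2}$, and the sum over $D$ telescopes to one. ∎

### A.3 The Proof of Lemma 3

**The conditional law.** The probes form a Poisson process $\Pi$ on the space of classes, triples and calendars. Let $\mathcal U_k\subseteq\mathcal C_k$ be the subsets of this space whose elements would be used and called, respectively, at step $k$. They are determined by $x_0,\dots,x_k$. By Lemma 2, $\mathcal C_k$ is disjoint from $\bigcup_{j<k}\mathcal U_j$.

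Let $\mathcal F_k$ be generated by the fresh triples and the restrictions $\Pi|_{\mathcal U_j}$ from steps $j<k$. By the formula for $v_j$, the points $x_0,\dots,x_k$ are $\mathcal F_k$-measurable.

Given $\mathcal F_k$, the restriction of $\Pi$ to the complement of $\bigcup_{j<k}\mathcal U_j$ is Poisson with its original intensity. This follows by induction: $\mathcal U_k$ is $\mathcal F_k$-measurable, and the restrictions of a Poisson process to disjoint sets are independent.

Write $\mathbb E_\omega$ for integration over an independent triple with the path held fixed, and put $w_{\theta,D}(k)=\mathbb E_\omega[I_\theta\chi_{\theta,D}]$. By Campbell's formulas, the second sum in $v_k$ has conditional mean
$$\sum_{\theta\le b_D}\mathbb E_\omega[YI_\theta\chi_{\theta,D}]$$
and conditional variance
$$V_k\le4\lambda^2\sum_{\theta\le b_D}\frac{\theta^2w_{\theta,D}(k)}{r_{\theta,D}}.$$
Both sums run over pairs $(\theta,D)$.

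Let $D_\theta=K\theta^{p-1}/S^p$, so that $\theta\le b_D$ if and only if $D\ge D_\theta$. Lemma 1 and summation of geometric series give
$$\sum_\theta\theta\Pr(a>\theta)\le2S,\qquad\sum_\theta\theta^p\Pr(a>\theta)\le2S^p,\qquad\sum_{\theta:\,\theta\le b_D}r_{\theta,D}\le\frac{b_D}{1-2^{p/2-1}}.\tag{3}$$

**The bias.** By Lemma 2(a), the conditional mean above differs from $\mathbb E_\omega Y$ by at most
$$\lambda+2\lambda\sum_{\theta>b_D}\theta\,w_{\theta,D}(k).$$
The first term accounts for the event $\|Y\|\le\lambda$. By Lemma 2(b) and (3), on every path the average of this bound over $k$ is at most
$$\lambda+\frac{4\lambda}K\sum_\theta\theta\Pr(a>\theta)\sum_{D<D_\theta}D\le\lambda+\frac{8\lambda}{S^p}\sum_\theta\theta^p\Pr(a>\theta)\le17\lambda.$$

**The variance.** The definition of $r_{\theta,D}$ gives
$$\frac{\theta^2}{r_{\theta,D}}\le\frac\theta S+\theta\Big(\frac{D_\theta}D\Big)^{p'/2}.$$
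By Lemma 2(a) and (3), the first term contributes at most $8\lambda^2$ to $V_k$. By Lemma 2(b), the average contribution of the second term is at most
$$\frac{8\lambda^2}K\sum_\theta\theta\Pr(a>\theta)\sum_{D\ge D_\theta}D\Big(\frac{D_\theta}D\Big)^{p'/2}\le\frac{16\lambda^2}{1-2^{1-p'/2}},$$
where we used $p'>2$. The average over the fresh triples has conditional variance at most $27\sigma^2/S^2=3\lambda^2$. The error bound now follows from Jensen's inequality.

**The called probes.** Their conditional expected number is $\sum_{\theta\le b_D}r_{\theta,D}\,\mathbb E_\omega\chi_{\theta,D}$. By Lemma 2(a) and (c), the terms with $D\ge2$ sum to at most $\sum_\theta S\theta\Pr(a>\theta)\le2S^2$. By (3), those with $D=1$ sum to at most $C_pb_1$. ∎

### A.4 The Proof of Theorem 1

Smoothness and the inequality $\langle u,v/\|v\|\rangle\ge\|u\|-2\|u-v\|$ give, as in [1, Lemma 2],
$$f(x_{k+1})\le f(x_k)-\eta\|\nabla f(x_k)\|+2\eta\|v_k-\nabla f(x_k)\|+L\eta^2/2.$$
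Summing over $k$ and applying Lemma 3, we obtain
$$\mathbb E\|\nabla f(\hat x)\|\le\frac\Delta{\eta K}+\frac{L\eta}2+O\Big(\frac\sigma S\Big)\le\frac\epsilon4+\frac\epsilon4+\frac\epsilon2.\qquad∎$$

### A.5 The Proof of Corollary 1

Put
$$h_0=\max\Big\{t(S^2),\ \max_D\frac{t(Db_D)}D\Big\}.$$
Since $Db_D=K(S/P)^{p'}$ for $P=K/D$, inequality (2) gives $Kh_0=O(\mathcal T)$.

**The foreground.** The workers with $\tau_i\le h_0$ can perform $\max\{S^2,b_1\}$ evaluations in time $h_0$. By Lemma 3, they finish the foreground of a step in expected time $O(h_0)$.

**The background demand.** Let $N_D$ be the number of probes of scale $D$. It is zero if $b_D<1$. Otherwise it is Poisson with mean $O(Db_D)$, by (3). Hence $Z=\max\{1,\max_DN_D/(Db_D)\}$ satisfies
$$\mathbb EZ\le O(1)+\sum_{D:\,b_D\ge1}\frac{\sqrt{\operatorname{Var}N_D}}{Db_D}=O\Big(1+\sum_DD^{-1/2}\Big)=O(1).$$
The server knows $Z$ before the first step.

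Attach each background job to the block during which it must run. Since $b_{2D}=2^{1/(p-1)}b_D$, the number of jobs attached to an $m$-block or to its sub-blocks is at most
$$\sum_{D\le2m}3N_D\cdot\frac{2m}D\le C_pZ\,mb_m.\tag{4}$$

**The background supply.** Let $h=\lceil2C_pZ\rceil h_0$, with $C_p$ from (4). End every step with a waiting period of length $h$, and give the workers job slots as follows.

- A worker with $\tau_i\le h$ has $\lfloor h/\tau_i\rfloor$ slots in each waiting period.
- Any other worker does no foreground work. It has one slot in each $d_i$-block, where $d_i$ is the least power of two with $d_ih\ge\tau_i$.

An $m$-block then contains at least
$$\frac12\sum_i\lfloor mh/\tau_i\rfloor\ge C_pZ\,mb_m$$
slots, because $mh_0\ge t(mb_m)$.

Process the blocks in order of increasing length, and assign each job to a free slot inside its block. Any two blocks are nested or disjoint. So every slot already taken inside the current block holds a job counted in (4), and a free slot always exists.

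The expected total time is $K(\mathbb Eh+O(h_0))=O(\mathcal T)$. ∎

## B The Proofs for Results in Section 5

### B.1 Preliminaries for Lower Bound Analysis

We use a variant of the zero-chain of [15] in which each link has $M$ coordinates. A different chain that needs several coordinates for each advance appears in [21].

Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Let $\Phi(u)=\pi+2\arctan u$. For $z\in\mathbb R^{T\times M}$, put $\bar z=\sqrt Mz$ and
$$A_k=\frac1M\sum_l\psi(\bar z_{k,l}),\qquad B_k=\frac1M\sum_l\Phi(\bar z_{k,l}),\qquad A_0=1,\quad B_{T+1}=0.$$
Define
$$H(z)=-\sum_{k=1}^T\psi(A_{k-1})B_k+\frac1M\sum_{k,l}\int_{-\infty}^{-\bar z_{k,l}}\psi(u)\,du.$$

**Lemma 4.** *There is an absolute constant $C_0\ge1$ such that:*

- (a) *$H$ is $C_0$-smooth, $|\partial_{k,l}H|\le C_0/\sqrt M$, and $H(0)-\inf H\le7T$.*
- (b) *If $|\bar z_{k,l}|\le1/4$ and $A_{k-1}\le1/4$, then $\partial_{k,l}H=0$.*
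- (c) *If $A_T<1/2$, then $\|\nabla H(z)+\mu z\|\ge1/3$ for every $\mu\in[0,1]$.*

*Proof.* Differentiation gives
$$-\sqrt M\,\partial_{k,l}H=\psi(-\bar z_{k,l})+\psi(A_{k-1})\Phi'(\bar z_{k,l})+\psi'(A_k)\psi'(\bar z_{k,l})B_{k+1}.$$
All three terms are bounded and nonnegative. This yields the derivative bound and (b).

The functions $A_k$ and $B_k$ have values, gradients and Hessians bounded by absolute constants. Each row of $z$ occurs in at most two of the products in $H$, and the last sum has a bounded diagonal Hessian. This proves smoothness. Also $H(0)\le0$ and $H\ge-2\pi T$.

For (c), take the first $k$ with $A_k<1/2$. Then $\psi(A_{k-1})=1$, and at least $M/2$ indices $l$ have $\bar z_{k,l}<1/2$. For each of these, the first two terms above sum to at least one. Hence $\sqrt M(\partial_{k,l}H+\mu z_{k,l})\le-1/2$, and the norm is at least $1/\sqrt8$. ∎

We next hide the coordinates by a random rotation, following [15, 16]. Regard $H$ as a function of $y=(z,w)\in\mathbb R^{d_0}$ that ignores the extra coordinates $w$. Let $g_0$ be an unbiased oracle for $H$ with noise bound $G_0(\xi)$.

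Put $R=2C_0\sqrt T+2$ and $\rho(x)=R\varphi(\|x\|/R)\,x/\|x\|$. Here $\varphi$ is a fixed smooth function that is the identity on $[0,1]$, is constant on $[2,\infty)$, and satisfies $0\le\varphi'\le1$. Then $\|\rho\|\le2R$, and the Jacobian $J$ of $\rho$ has norm at most one and is $O(1/R)$-Lipschitz.

For a $d\times d_0$ matrix $U$ with orthonormal columns, define
$$f_U(x)=H(U^\top\rho(x))+\tfrac12(\|x\|-R/2)_+^2,$$
$$g_U(x;\xi)=J(x)^\top Ug_0(U^\top\rho(x);\xi)+\mu(x)x.$$
Here $\mu(x)x$ is the gradient of the last term of $f_U$, and $\mu(x)\in[0,1]$.

The function $f_U$ is $C_1$-smooth for an absolute constant $C_1$, and its gap at $0$ is at most $7T$. The oracle $g_U$ is unbiased and has noise bound $G_0$. Moreover,
$$A_T(U^\top\rho(x))<1/2\quad\Longrightarrow\quad\|\nabla f_U(x)\|\ge1/3.\tag{5}$$
For $\|x\|\le R$, this is Lemma 4(c) applied to $U^\top\nabla f_U(x)$. For $\|x\|>R$, the gradient has norm at least $R/2-C_0\sqrt T=1$.

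Fix a horizon $t^*$, stop the run at that time, and count an earlier output as a query. There are at most $Q=1+\sum_i\lceil t^*/\tau_i\rceil$ queries before $t^*$. Call the run *$\delta$-linear* if, for every such query $x$, the point $U^\top\rho(x)$ is within distance $\delta$ of the span of the values of $g_0$ from jobs already completed.

**Lemma 5.** *Fix the samples and the algorithm's seed, and draw $U$ uniformly. If $d$ is large enough in terms of $Q,d_0,R,\delta$, then the run is $\delta$-linear with probability at least $7/8$.*

*Proof.* We condition on more than the algorithm sees. Disclose $U^\top\rho(x_j)$ after the $j$th query is issued, and disclose the corresponding vector $Ug_0$ when its job completes. Let $E_j$ be the span of the vectors $\rho(x_i)$ with $i<j$ and the vectors $Ug_0$ disclosed before query $j$. Its dimension is at most $2Q$.

Given these disclosures, the law of $U$ is invariant under orthogonal maps that fix $E_j$ pointwise. This follows by induction. The value $U^\top\rho(x)$ is unchanged by maps that fix $\rho(x)$. For a known $v$, conditioning on $Uv$ preserves invariance under the maps that fix $Uv$.

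Let $u_j$ be the normalized component of $\rho(x_j)$ orthogonal to $E_j$, or zero if this component vanishes. Invariance gives $\mathbb E\|U^\top u_j\|^2\le d_0/(d-2Q)$. So with probability at least $7/8$,
$$\sum_j\|U^\top u_j\|^2\le\delta_1^2:=\frac{8Qd_0}{d-2Q}.$$

The nonzero $u_j$ are orthonormal. By induction, $\rho(x_j)=u+Uv$, where $u\in\operatorname{span}(u_1,\dots,u_j)$ and $v$ lies in the span of the completed values of $g_0$. On the event above, $\|U^\top u\|\le\delta_1\|u\|$, and therefore
$$2R\ge\|(I-UU^\top)\rho(x_j)\|=\|(I-UU^\top)u\|\ge(1-\delta_1)\|u\|.$$
Thus $\|U^\top\rho(x_j)-v\|\le2R\delta_1/(1-\delta_1)$, which is at most $\delta$ for large $d$. ∎

### B.2 The Proof of Theorem 2

**Part I: The Function Class.** Take $x_0=0$ and $\ell=15C_1\epsilon/L$, and set
$$f(x)=15\epsilon\ell\,f_U(x/\ell),\qquad g(x;\xi)=15\epsilon\,g_U(x/\ell;\xi).$$
Assumption 1 holds whenever $T\le T_0:=\lfloor\kappa/(1575C_1)\rfloor$, and $T_0\ge1$ if $c$ is small enough. Assumption 2 holds whenever $15\epsilon\|G_0\|_{L^p}\le\sigma$.

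For each oracle below, we give $t^*$, $\delta$ and an event of probability at least $7/8$. On this event, every query of a $\delta$-linear run has $A_T<1/2$.

This suffices to prove the lower bound $t^*$. By Lemma 5 and (5), some fixed $U$ has the following property: with probability at least $3/4$, no output before $t^*$ has $\|\nabla f\|<5\epsilon$. If $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$, Markov's inequality then shows that the running time is at least $t^*$ with probability at least $3/4-1/5>1/2$.

**Part II: The First Term.** Take $T=T_0$ and $M=\max\{1,\lfloor(s/(30C_0))^2\rfloor\}$, with no extra coordinates. Let $\xi$ be uniform on $\{1,\dots,M\}$, and put
$$k(z)=1+\max\{k\ge0:A_k>1/4\}.$$
Obtain $g_0(z;\xi)$ from $\nabla H(z)$ by multiplying entry $(k(z),l)$ by $M\mathbf 1[l=\xi]$ for each $l$. Nothing is changed if $k(z)>T$. This oracle is unbiased. Its noise is at most $2C_0\sqrt M$, and is zero if $M=1$, so Assumption 2 holds.

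Take $\delta=1/(4\sqrt M)$ and $t^*=T\,t(M/4)$, and consider a $\delta$-linear run. Call a coordinate *discovered* once it is nonzero in a completed value of $g_0$. At any query, undiscovered coordinates satisfy $|\bar z_{k,l}|\le1/4$. Let $t_k$ be the first time at which more than $M/4$ coordinates of row $k$ are discovered, and put $t_0=0$.

By Lemma 4(b) and induction over starting times, a query issued before $t_k$ has $A_j\le1/4$ for all $j\ge k$, and its reply vanishes on all rows after $k$. Such a job discovers at most one coordinate of row $k$. Indeed, either $k(z)=k$, or $A_{k-1}\le1/4$ and Lemma 4(b) applies.

Hence more than $M/4$ jobs start and finish within $[t_{k-1},t_k]$, and so $t_k\ge t_{k-1}+t(M/4)$. It follows that $t_T\ge t^*$. By (2), $t^*=\Omega(\kappa\,t(s^2))$.

**Part III: The Watermarked Oracle.** Let $\nu=s/(90C_0)$. If $\nu<1$, then $\mathcal T=O(\kappa\,t(1))$ by Remark 2, and Part II suffices. So assume $\nu\ge1$, and fix an integer $1\le P\le T_0$. Set
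$$M=1,\qquad m=\lfloor T_0/P\rfloor,\qquad T=Pm,$$
$$q=\min\{1,(P/\nu^p)^{1/(p-1)}\},\qquad t^*=\frac P2\,t\Big(\frac m{32q}\Big).$$
Let $\mathcal W$ be the set of words consisting of between $1$ and $T$ distinct letters from $\{1,\dots,2T\}$. There is one extra coordinate $w_u$ for each $u\in\mathcal W$.

A sample has the following independent parts:

- a uniform letter $\iota$;
- Bernoulli$(q)$ bits $\beta_1,\dots,\beta_P$;
- a variable $\gamma$ that equals $\alpha:=1/(16Q\sqrt T)$ with probability $1-1/(16Q)$, and equals $-(16Q-1)\alpha$ otherwise.

Thus $\mathbb E\gamma=0$ and $|\gamma|\le1/\sqrt T$.

At a point $(z,w)$, let $k$ be the largest index with $|z_k|>1/4$, or $0$ if there is none. The *word of the point* is the word $u$ of length $k$ that maximizes $|w_u|$, with a fixed rule for ties. It is empty if $k=0$. If $k<T$, the *phase* of the point is $j=\lceil(k+1)/m\rceil$.

By Lemma 4(b), $\nabla H(z)$ vanishes beyond coordinate $k+1$. Writing $u|l$ for the prefix of $u$ of length $l$, define
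$$g_0(z,w;\xi)=\sum_{l\le k}\partial_lH(z)\,(e_l+\gamma e_{u|l})+\frac{\beta_j\mathbf 1[\iota\notin u]}{q\,(1-k/(2T))}\,\partial_{k+1}H(z)\,(e_{k+1}+\gamma e_{u\iota}).$$
The last term is omitted if $k=T$ or $\iota\in u$.

This oracle is unbiased. Its noise is at most $C_0(1+2\max_j\beta_j/q)$ in each of the $z$ and $w$ parts, so we may take $G_0=2C_0(1+2\max_j\beta_j/q)$. Then
$$\|G_0\|_{L^p}\le2C_0\Big(1+\frac{2\min\{1,Pq\}^{1/p}}q\Big)\le6C_0\nu,$$
and Assumption 2 holds.

**Part IV: The Second Term.** At most $Q$ samples are evaluated. So with probability at least $15/16$, all of them have $\gamma=\alpha$. Suppose that this happens and that the run is $\delta$-linear with $\delta=\alpha/(20|\mathcal W|)$.

Initially, only the empty word is *issued*. When a job of phase $j$ with word $u$ completes, and its sample has $\beta_j=1$ and $\iota\notin u$, the word $u\iota$ becomes issued.

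*Claim: the word of every query has already been issued.*

Suppose that this holds for all earlier queries. Then the issued words are closed under prefixes. All completed values of $g_0$ therefore lie in the span of the vectors $e_{|u|}+\alpha e_u$, with $u$ issued and nonempty. So the new point is within $\delta$ of a combination $\sum_uc_u(e_{|u|}+\alpha e_u)$ of these vectors.

If its index $k$ is zero, there is nothing to prove. Otherwise $|\sum_{|u|=k}c_u|\ge1/4-\delta\ge1/8$. Some issued word of length $k$ then satisfies
$$|w_u|\ge\frac\alpha{8|\mathcal W|}-\delta>\delta,$$
while every unissued word has $|w_u|\le\delta$. This proves the claim.

Let $t_j$ be the first time at which a word of length $jm$ is issued, and put $t_0=0$. By the claim, no job of phase $j$ starts before $t_{j-1}$, and every query before $t_P$ has $A_T=0$. The letters of a word are distinct. Hence, by time $t_j$, jobs of phase $j$ have been completed on at least $m$ distinct samples with $\beta_j=1$.

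We now bound the probability of finding these samples quickly, without conditioning on the preceding events. List the distinct samples in the order in which their first job of phase $j$ completes, breaking ties by worker number. Only jobs of phase $j$ read the bit $\beta_j$. Each sample therefore enters the list before anything depending on this bit has reached the algorithm. So the first $\lfloor m/(32q)\rfloor$ entries contain at most $m/32$ samples with $\beta_j=1$ in expectation.

Call phase $j$ *lucky* if these entries contain at least $m$ such samples. Each phase is lucky with probability at most $1/32$. By Markov's inequality, with probability at least $15/16$, at most half of the phases are lucky.

If a phase is completed and is not lucky, more than $m/(32q)$ jobs start and finish within $[t_{j-1},t_j]$. Thus, on an event of probability at least $7/8$, every $\delta$-linear run has $t_P\ge t^*$. Finally,
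$$\frac mq\ge\frac{T_0}2\Big(\frac\nu P\Big)^{p'},$$
so (2) gives $t^*=\Omega\big(P\,t(\kappa(s/P)^{p'})\big)$. Also by (2), the terms of (1) with $T_0<P\le\kappa$ are at most a constant times the term with $P=T_0$.

Choosing the hardest of the instances in Parts II and III proves the theorem. ∎

**Remark 3.** In Part III, take instead $P=T_0$ and $q=\nu^{-p'}$. Only one bit is read at any given point, so the pointwise moment condition of [1] holds, although Assumption 2 may fail. Part IV then gives the lower bound $\Omega(\kappa\,t(s^{p'}))$ for all algorithms with replay. The use of a separate bit for each link is due to [16].
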